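\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\rR{{\mathbb R}}
\def\cR{{\mathcal R}}
\def\dd{\,\mathrm{d}}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal High-Resolution Envelope Quantizers\\ in the Plane and in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Protection databases and resource allocators may round their data only upward. A vector envelope quantizer does this in every coordinate. For sources with a Riemann integrable density on a cube, we find its least high-resolution distortion, exactly in the plane and to second order in large dimension. In the plane, for every power of a monotone norm, the optimal coefficient is that of the best lattice tiling by L-shaped cells. For mean square error it equals $31/48$, and for a uniform source almost all cells of an optimal quantizer approach the shape of a $3\times3$ square with one corner unit removed. In dimension $d\to\infty$, for a fixed power of an $\ell_p$ norm with $1\le p<\infty$, structure ceases to help. On a uniform source no envelope quantizer, even with entropy coding, saves more than $O(d^{-1/2+\varepsilon})$ nats \emph{per block} over the high-resolution rate of a random codebook. The sphere bound therefore misses the optimal high-resolution rate by $1-\gamma+o(1)$ nats per block, where $\gamma$ is Euler's constant.
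\end{abstract}

\begin{IEEEkeywords}
Vector quantization, Envelope constraint, High-resolution theory, Gersho's conjecture, Random coding
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{ome} quantities cannot safely be underestimated. A spectrum database must not report a protection radius smaller than the true one, and a job must not be given less memory than it needs. A quantizer for such data has to satisfy $Q(x)\ge x$. This is the envelope constraint of Maheshwari and Kumar~\cite{MK}. Anavangot and Kumar~\cite{AK} proposed an inexpensive iteration for it, with the aim of reaching the globally optimal scalar quantizer.

The data in these applications are usually vectors, with one entry per channel or per resource, and scalar quantization is then wasteful. The question behind the design problem is how small the distortion of \emph{any} envelope quantizer can be, and which codebooks attain it. At high resolution the answer is governed by one coefficient $G_d$ in each dimension $d$. Standard arguments place $G_d$ between a sphere bound and a random coding bound. To go further one needs a converse that holds for all codebooks and captures the overlap between their cells.

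We show that the order constraint supplies such converses. It leads to an exact solution for $d=2$, where a lattice is optimal. It also closes the gap between the two standard bounds as $d\to\infty$, where random coding is optimal. Our results are the following.
\begin{enumerate}\itemsep1pt
\item A moment inequality for all planar envelope codebooks on a rectangle, for nondecreasing functions of a monotone norm (Theorem~\ref{thm:moment}). For powers of the norm it identifies $G_2$ with the best normalized moment of an L-shape. This gives $G_2=31/48$ for square error and $G_2=5/\sqrt{27}$ for $\ell_1$ error (Theorem~\ref{thm:plane}).
\item For square error and a uniform source on a square, the geometric form of Gersho's conjecture under the envelope constraint, with the exact order of the boundary loss (Theorem~\ref{thm:shape}).
\item For the distortion $\|\cdot\|_p^r$, with fixed $1\le p<\infty$ and $r>0$, and for every $\varepsilon>0$, the formula
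\[
G_d=\Gamma(1+r/d)\,V^{-r/d}\big(1-O(d^{-3/2+\varepsilon})\big).
\]
Here $V$ is the volume of the nonnegative part of the unit ball. The standard bounds determine $G_d$ only to relative order $1/d$. For a uniform source our converse holds at every rate and also covers entropy coding (Theorem~\ref{thm:high}).
\end{enumerate}

\textit{Key ideas} : In the plane, the slanted parts of a cell boundary can be straightened at no Lagrangian cost. What remains is a staircase whose inner corners are codewords, and each codeword is an inner corner of at most one cell. An average cell therefore has at most two steps, and every two-step staircase tiles the plane. In high dimension we move the input by a small random vector with independent coordinates. The move hardly changes the distances to nearby codewords, but it decides afresh which of them lie above the input. These events are monotone, so Harris' inequality shows that they fail together at least as often as independent events would.

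\section{Related Literature}
The high-resolution law for unconstrained quantizers, with its sphere and random coding bounds, is due to Zador~\cite{Zador}; see also~\cite{GL}. Gersho~\cite{Gersho} conjectured that optimal cells are asymptotically congruent to a single tile. In the Euclidean plane the optimal coefficient is that of the hexagon~\cite{FT,Newman}, and the result is stable~\cite{Gruber}. Conway and Sloane~\cite{CS} proposed a conjectural improvement of the sphere bound in all dimensions. Recent work treats local crystallization in dimension three~\cite{AI} and optimality among lattices in dimension four~\cite{Liu}. All of these works concern symmetric distortion measures.

The envelope quantizers of~\cite{MK,AK} are scalar. The closest vector results come from network design and discrete geometry. Wong and Coppersmith~\cite{WC} studied mean distances in double-loop networks, which amounts to the $\ell_1$ envelope problem for planar \emph{lattices}. They found the L-shaped cells and the constant $5/\sqrt{27}$. Januszewski~\cite{Jan} proved that the thinnest covering of the plane by translates of a triangle has the density of a lattice covering. Sriamorn and Xue~\cite{SX} extended this to quarter-convex disks. These two results correspond to a peak error criterion, and we take from them the idea of counting staircase corners. Our concavity step follows Dowker~\cite{Dowker}, in the path exchange form of~\cite{AST}. In high dimension, Xue and Zong~\cite{XZ} showed that lattice coverings by simplices have density at least $1+2^{-3d-7}$.

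The present results concern average distortion and arbitrary codebooks, whose cells need not be staircases. We know of no earlier determination of $G_2$ for square error or $\ell_1$ error, nor of the $1/d$ term of $G_d$. The convergence statements of~\cite{AK} are not used.

\textit{Notations} : Inequalities between vectors are coordinatewise, and $\rR_+^d=\{z:z\ge0\}$. The volume of a set $S$ is $|S|$, and $\triangle$ denotes symmetric difference. Logarithms are natural.

\textit{Organization} : Section~\ref{sec:model} sets up the problem and describes the L-shaped quantizers. Sections~\ref{sec:plane} and~\ref{sec:high} prove the two converses and can be read independently. Section~\ref{sec:disc} compares the resulting constants. Routine calculations are in the appendices.

\section{Vector Envelope Quantizers for Continuous Distributions}\label{sec:model}
We first reduce the high-resolution problem to a uniform source. We then describe the planar quantizers that will turn out to be optimal.

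\subsection{Assumptions on the source and the distortion}
The source $X$ has a Riemann integrable density $f$ on $[0,1]^d$. An \emph{envelope quantizer} is a measurable map $Q:[0,1]^d\to\rR^d$ that takes finitely many values, called codewords, and satisfies $Q(x)\ge x$ for all $x$. A norm is \emph{monotone} if $0\le z\le z'$ implies $\|z\|\le\|z'\|$. Every $\ell_p$ norm is monotone. We fix a monotone norm and $r>0$, and put
\[
B=\{z\ge0:\|z\|\le1\},\qquad V=|B|,\qquad \alpha=r/d .
\]

\subsection{Cost minimization and the quantization coefficient}
The cost of $Q$ is
\[
\cR(Q)=\eE\|Q(X)-X\|^r .
\]
Let $\cR_K(f)$ be its infimum over quantizers with at most $K$ codewords. For the uniform density we write $\cR_K$.

For a given codebook the cost is minimized by the \emph{nearest rule}. Among the codewords $q\ge x$ it selects the one with least $\|q-x\|$, and it resolves ties in favor of the lexicographically smallest. Lowering to $1$ any coordinate of a codeword that exceeds $1$ does not raise the cost. So the codewords may be taken in the cube. Define
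\[
G_d=\inf_{K\ge1}K^{\alpha}\cR_K .
\]

\begin{prop}[High-resolution law]\label{prop:zador}
Under the above assumptions,
\begin{align}
\lim_{K\to\infty}K^{\alpha}\cR_K(f)&=G_d\Big(\int f^{1/(1+\alpha)}\Big)^{1+\alpha},\label{eq:zador}\\
\frac{V^{-\alpha}}{1+\alpha}\le G_d&\le\Gamma(1+\alpha)V^{-\alpha}.\label{eq:bounds}
\end{align}
\end{prop}
The proof adapts the classical one~\cite{Zador,GL} and is given in Appendix~\ref{app:zador}. The left side of \eqref{eq:bounds} is the sphere bound. The right side is achieved by independent uniformly distributed codewords.

\subsection{Insights from L-shaped cells}\label{subsec:L}
Let $d=2$. An \emph{$s$-staircase} is a union of at most $s$ rectangles of the form $[0,a]\times[0,b]$. A $2$-staircase of positive area is an \emph{L-shape}. It is an $\ell_1\times\ell_2$ rectangle with a possibly empty $n_1\times n_2$ notch cut from its upper right corner. Every L-shape $L$ tiles the plane under the lattice generated by $(\ell_1,-n_2)$ and $(-n_1,\ell_2)$; cf.~\cite{WC}.

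Map the tile $q-L$ to the lattice point $q$, and scale so that at most $K$ tiles meet the unit square. A tile of area $K^{-1}(1+O(K^{-1/2}))$ suffices. Hence
\begin{align}
\cR_K\le G(L)K^{-r/2}\big(1+O(K^{-1/2})\big),\label{eq:upper}
\end{align}
where $G(L)=|L|^{-1-r/2}\int_L\|z\|^r\dd z$.

\begin{prop}[Best L-shapes]\label{prop:L}
For the distortion $z_1^2+z_2^2$, the minimum of $G(L)$ is $31/48$. Up to scale it is attained only at $[0,3]^2\setminus(2,3]^2$. For $z_1+z_2$ the minimum is $5/\sqrt{27}$, attained at $[0,2]^2\setminus(1,2]^2$.
\end{prop}
The calculation is in Appendix~\ref{app:L}. The first shape has the lattice $\{(i,j)\in\mathbb Z^2:i+3j\equiv0\bmod8\}$, and its encoder is very cheap. Round $x$ up to an integer vector $m$, compute $k=-(m_1+3m_2)\bmod8$, and output
\begin{align}
Q(x)=m+(k\bmod3,\ \lfloor k/3\rfloor).\label{eq:encoder}
\end{align}

\section{Optimality Analysis in the Plane}\label{sec:plane}
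Here we allow the distortion $\rho(z)=\varphi(\|z\|)$, for any nondecreasing $\varphi:[0,\infty)\to[0,\infty)$. Fix $\lambda$ such that $\{\rho\le\lambda\}$ is bounded, and put $w=\lambda-\rho$. The \emph{gain} of a bounded set $S\subset\rR_+^2$ is $W(S)=\int_Sw$. Let $g_s$ be the supremum of the gain over $s$-staircases. Then
\[
0=g_0\le g_1\le g_2\le\cdots\le\int_{\rR_+^2}\max(w,0)<\infty .
\]

Let $\Omega=[0,\omega_1]\times[0,\omega_2]$. Take $K$ distinct codewords in $\Omega$, one of which is $(\omega_1,\omega_2)$, and let $K_\partial$ of them lie on the top or right side. Let $Q$ be the nearest rule. The \emph{error cell} of a codeword $q$ is
\[
Z_q=\{q-x:x\in\Omega,\ Q(x)=q\}\subset\rR_+^2 .
\]

\begin{prop}[Preferences are monotone]\label{prop:mono}
Let $a,b\in\rR_+^2$ satisfy $a_1>b_1$ and $a_2<b_2$. On $u\in\rR_+^2$, the difference $\|a+u\|-\|b+u\|$ is nondecreasing in $u_1$ and nonincreasing in $u_2$.
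\end{prop}
\begin{proof}
Let $e=(t,0)$ with $t\ge0$. The vectors $a+e$ and $b$ are linearly independent. A comparison of slopes shows that both $a$ and $b+e$ lie in the cone that they span. Since $a+(b+e)=(a+e)+b$, there are $\mu,\nu\in[0,1]$ with
\begin{align*}
a&=\mu(a+e)+\nu b,\\
b+e&=(1-\mu)(a+e)+(1-\nu)b .
\end{align*}
The triangle inequality gives $\|a\|+\|b+e\|\le\|a+e\|+\|b\|$. Applying this to $a+u$ and $b+u$ proves the first claim. For the second, exchange the two coordinates and the roles of $a$ and $b$.
\end{proof}

\begin{prop}[Cells can be replaced by staircases]\label{prop:stair}
There are integers $s_q\ge1$ and $s_q$-staircases $S_q$ such that
\begin{align}
\sum_q s_q&\le2K-K_\partial,\label{eq:count}\\
W(S_q)-W(Z_q)&=\int_{S_q\triangle Z_q}|w|\ \ge0 .\label{eq:gain}
\end{align}
\end{prop}
\begin{proof}
Call $E\subset\rR_+^2$ an \emph{east set} if it is closed under increasing $z_1$ and decreasing $z_2$ within $\rR_+^2$. Define \emph{north sets} by exchanging the coordinates. Both classes are closed under unions.

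Fix $q$. The cell $Z_q$ is obtained from $\rR_+^2$ by removing the east set $\{z_1>q_1\}$, the north set $\{z_2>q_2\}$, and one set $E_{q'}$ for each other codeword $q'$. With $v=q-q'$, the set $E_{q'}$ consists of the $z\in\rR_+^2$ such that $z\ge v$ and $q'$ is preferred to $q$ at the input $q-z$. There are four cases.
\begin{itemize}
\item If $v\le0$, then $E_{q'}$ is empty.
\item If $v_1>0>v_2$, then $E_{q'}$ is an east set, by Proposition~\ref{prop:mono} with $a=z$ and $b=z-v$.
\item If $v_2>0>v_1$, it is likewise a north set.
\item If $v\ge0$, it is the quadrant $v+\rR_+^2$.
\end{itemize}
Among the quadrants we need only those whose corner $v$ is minimal.

Say that $q'$ is a \emph{child} of $q$ if $q'$ is not on the top or right side of $\Omega$, and the nearest rule sends the input $q'$ to $q$ once $q'$ is deleted from the codebook. A codeword is a child of at most one other. Let $s_q-1$ be the number of children of $q$. Then \eqref{eq:count} holds.

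Consider a minimal corner $v=q-q'$ where $q'$ is not a child of $q$. If $q'$ is on the top or right side, then $v$ has a zero coordinate, and its quadrant is an east or north set. Otherwise $v\in E_{q''}$ for a third codeword $q''$. By minimality $E_{q''}$ is not of the fourth kind. If it is an east set, it contains $\{z_1\ge v_1,\ z_2\le v_2\}$. We can then replace $E_{q'}$ by the east set $\{z_1\ge v_1\}$ without changing $Z_q$. The north case is symmetric. Thus
\[
Z_q=\rR_+^2\setminus(E\cup N\cup U),
\]
where $E$ is an east set, $N$ is a north set, and $U$ is a union of at most $s_q-1$ quadrants.

Let $a_E=\inf\{z_1:z\in E,\ w(z)<0\}$, which is finite. Points of $E$ with $z_1<a_E$ have $w\ge0$. Now let $z\notin E$ have $z_1>a_E$, and choose $z'\in E$ with $z_1'<z_1$ and $w(z')<0$. Since $z\notin E$, we have $z_2>z_2'$. Hence $w(z)\le w(z')<0$. Define $a_N$ from $N$ and the second coordinate in the same way.

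Up to a null set, $([0,a_E]\times[0,a_N])\setminus U$ is an $s_q$-staircase $S_q$. By the last paragraph, $w\ge0$ almost everywhere on $S_q\setminus Z_q$, and $w<0$ almost everywhere on $Z_q\setminus S_q$. This gives \eqref{eq:gain}.
\end{proof}

\begin{prop}[Steps have diminishing returns]\label{prop:concave}
For all $s\ge1$, $g_{s+1}+g_{s-1}\le2g_s$.
\end{prop}
\begin{proof}
A histogram with $s$ bars is a set $\bigcup_{i=1}^s[a_{i-1},a_i]\times[0,h_i]$, with $0=a_0\le\cdots\le a_s$ and arbitrary heights. Pushing each horizontal section to the left produces an $s$-staircase and does not lower the gain. So $g_s$ is also the supremum over such histograms.

Take one histogram with $s+1$ bars and breakpoints $a_i$, and a second with $s-1$ bars and breakpoints $a_i'$. Append to the second a bar of height zero ending at $a_s'=\infty$. Let $i\ge1$ be the least index with $a_{i+1}\le a_i'$. Then
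\[
a_{i-1}'\le a_i\le a_{i+1}\le a_i' .
\]
Let $h$ and $h'$ be the heights of the bars over $[a_i,a_{i+1}]$ and $[a_{i-1}',a_i']$.

We form two new histograms. One follows the first histogram up to $a_i$, has a new bar over $[a_i,a_i']$, and then follows the second. The other follows the second up to $a_{i-1}'$, has a new bar over $[a_{i-1}',a_{i+1}]$, and then follows the first. Each has $s$ bars, apart from an unbounded bar whose height will be zero.

Put $k(x)=\int_{h'}^hw(x,y)\dd y$. Giving the new bars the heights $(h',h')$, $(h',h)$ or $(h,h')$ changes the total gain by
\[
-\int_{a_i}^{a_{i+1}}k,\qquad\int_{a_{i-1}'}^{a_i}k,\qquad\text{or}\quad\int_{a_{i+1}}^{a_i'}k,
\]
respectively. If the first change is negative, then $k>0$ somewhere in $[a_i,a_{i+1}]$. When $h\ge h'$, $k$ is nonincreasing, so the second change is nonnegative. When $h<h'$, we have $i<s$ and $k$ is nondecreasing, so the third is nonnegative. In every case the two original gains add up to at most $2g_s$.
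\end{proof}

\begin{theorem}[\textit{Moment inequality for envelope codebooks}]\label{thm:moment}
For every rectangle, codebook, distortion $\rho$ and level $\lambda$ as above,
\begin{align}
\int_\Omega\rho(Q(x)-x)\dd x\ge\lambda|\Omega|-Kg_2+K_\partial(g_2-g_1).\label{eq:moment}
\end{align}
\end{theorem}
\begin{proof}
The left side equals $\lambda|\Omega|-\sum_qW(Z_q)$. By Propositions~\ref{prop:stair} and~\ref{prop:concave},
\[
W(Z_q)\le g_{s_q}\le g_2+(s_q-2)(g_2-g_1).
\]
Sum over $q$ and use \eqref{eq:count}.
\end{proof}

\begin{remark}[\textit{Repeated codewords}]\label{rem:repeat}
The bound remains true when codewords are counted with multiplicity. Each repetition lowers its right side by $g_1$ or $g_2$.
\end{remark}

\begin{theorem}[\textit{Optimality of L-shaped lattice quantizers}]\label{thm:plane}
For every monotone norm on $\rR^2$ and every $r>0$,
\[
G_2=\inf\{G(L):L\text{ is an L-shape}\}.
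\]
In particular, for square error and any Riemann integrable density on $[0,1]^2$,
\[
\lim_{K\to\infty}K\cR_K(f)=\frac{31}{48}\Big(\int\sqrt f\Big)^2 .
\]
For the distortion $z_1+z_2$, $G_2=5/\sqrt{27}$.
\end{theorem}
\begin{proof}
Call the infimum $G$. By \eqref{eq:bounds} and \eqref{eq:upper}, $0<G_2\le G$. Scaling an L-shape to area $A$ shows that
\[
g_2=\sup_{A\ge0}\big(\lambda A-GA^{1+r/2}\big).
\]
For $\lambda=(1+r/2)GK^{-r/2}$ the supremum is at $A=1/K$. On the unit square, \eqref{eq:moment} then gives $\cR_K\ge\lambda-Kg_2=GK^{-r/2}$ for every $K$. The remaining claims follow from Propositions~\ref{prop:zador} and~\ref{prop:L}.
\end{proof}

The same argument determines the shape of the cells. Let $L^*$ be the set $[0,3]^2\setminus(2,3]^2$ scaled to unit area.

\begin{theorem}[\textit{Shape of the optimal cells}]\label{thm:shape}
Consider square error and the uniform source on $[0,1]^2$. There are constants $c,C>0$ such that, for all $K$,
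\begin{align}
cK^{-1/2}\le K\cR_K-\tfrac{31}{48}\le CK^{-1/2}.\label{eq:second}
\end{align}
For each $\eta>0$ there is also a constant $C_\eta$ such that every nearest rule quantizer $Q$ with $K$ distinct codewords in the square satisfies
\[
\#\big\{q:|\sqrt K Z_q\triangle L^*|>\eta\big\}\le C_\eta K\big(K\cR(Q)-\tfrac{31}{48}\big).
\]
For an optimal quantizer the number of such cells is therefore $O(\sqrt K)$.
\end{theorem}
\begin{proof}
Enlarge the square to side $n=\sqrt K$, and use $Z_q$ for the enlarged cells. Put $G=31/48$ and $\lambda=2G$. The total distortion is now $GK+\Delta$, where $\Delta=K(K\cR(Q)-G)$. The least normalized moment of a rectangle is $2/3$. Hence $g_1=\frac{31}{32}G$ and $g_2=G$, and every $g_s$ is at most $\pi\lambda^2/8<1.015\,G$. It follows that
\[
g_s\le g_2+\tfrac{G}{50}(s-2)-\tfrac{G}{200}\mathbf 1_{\{s\ne2\}}\qquad(s\ge1).
\]
Since $\Delta=\sum_q(g_2-W(Z_q))$, the count \eqref{eq:count} gives
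\[
\Delta\ge\sum_q\Big(g_{s_q}-W(Z_q)+\tfrac{G}{200}\mathbf 1_{\{s_q\ne2\}}\Big).
\]
All terms are nonnegative. For $0<\theta<G/200$, all but $\Delta/\theta$ cells thus have $s_q=2$ and $W(Z_q)\ge g_2-\theta$. For these cells \eqref{eq:gain} gives $W(S_q)\ge g_2-\theta$ and $\int_{S_q\triangle Z_q}|w|\le\theta$.

The set $\{z\ge0:|w|\le\tau\}$ has area at most $\pi\tau/2$. So a set on which $|w|$ integrates to at most $\theta$ has area $O(\sqrt\theta)$. This applies to $S_q\triangle Z_q$. It also applies to the part of $S_q$ outside $[0,\sqrt\lambda]^2$, because $w\le0$ there and its removal leaves a $2$-staircase. The $2$-staircases inside this box form a compact family. On it the gain is continuous and, by Proposition~\ref{prop:L}, has the unique maximizer $L^*$. Hence $|Z_q\triangle L^*|\le\eta$ once $\theta$ is small in terms of $\eta$. We take $C_\eta=1/\theta$.

The upper bound in \eqref{eq:second} is \eqref{eq:upper}. For the lower bound put $h=1/200$, and let $\beta n$ be the number of codewords in the strip $x_2>n-h$. Only these codewords serve the strip, so its errors in the first coordinate cost at least $hn/(3\beta^2)$. Lower them onto the line $x_2=n-h$, and apply \eqref{eq:moment} and Remark~\ref{rem:repeat} to the rest of the square. This yields
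\[
\frac\Delta n\ge\frac{G\beta}{32}+h\Big(\frac1{3\beta^2}-2G\Big).
\]
The right side is at least $h/24$ if $\beta\le\frac12$. Otherwise it is at least $G(\frac1{64}-2h)>0$.
\end{proof}

\section{Optimality Analysis in High Dimension}\label{sec:high}
In this section the norm is $\|\cdot\|_p$ with $1\le p<\infty$. Fix $0<\varepsilon<\frac12$ and $\Lambda\ge1$, and put
\[
\delta=d^{-1/2+\varepsilon}.
\]
Constants $c,C$ depend only on $p,r,\varepsilon,\Lambda$, and $d$ is large in terms of these parameters. We use Harris' inequality~\cite{Harris}: if $\xi$ has independent real coordinates and $E_1,\dots,E_m$ are events that are increasing in $\xi$, then $\pP(\bigcap_jE_j)\ge\prod_j\pP(E_j)$.

Let $\xi$ be uniform on $[0,h]^d$, and define
\[
P(z)=\pP(\xi\le z)=\prod_{i=1}^d\min(1,z_i/h),\qquad z\ge0 .
\]
The event $z-\xi\in sB$ is not monotone in $\xi$. The next proposition shows that it can be replaced by the monotone event $\xi\le z$ together with a condition on $z$ alone.

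\begin{prop}[Separating order from distance]\label{prop:sep}
Let $S=sB$, and suppose that $hd^{1/p}/s$ is within a factor $\Lambda$ of $d^{-1+\varepsilon/2}$. There is a bounded set $A\subset(0,\infty)^d$ such that
\begin{align}
\int_AP(z)\dd z&\le(1+C\delta)|S|,\label{eq:a}\\
\int_AP(z)^2\dd z&\le C|S|/d,\label{eq:b}\\
\int_{\rR^d\setminus A}\pP(z-\xi\in S)\dd z&\le C|S|/d.\label{eq:c}
\end{align}
\end{prop}
\begin{proof}
Rescale so that $s=d^{1/p}$. Then $S=\{u\ge0:\sum u_i^p\le d\}$, and $h$ has order $d^{-1+\varepsilon/2}$. Let
\[
S^+=\Big\{u\ge0:\sum u_i^p\le d+\delta\Big\},
\]
so that $|S^+|\le e^\delta|S|$. Define
\[
A=\big\{z\in(0,\infty)^d:\pP(z-\xi\in S^+)\ge(1-\tfrac1d)P(z)\big\}.
\]
This set is bounded. Since $\int\pP(z-\xi\in S^+)\dd z=|S^+|$, it satisfies \eqref{eq:a}.

For the other two bounds we compare volume with a product law. Let $Y$ have independent coordinates with density $e^{-y^p/p}/c_p$ on $\rR_+$, where $c_p=p^{1/p}\Gamma(1+1/p)$. On $S^+$ the density of $Y$ is at least $c_p^{-d}e^{-(d+\delta)/p}$. Also
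\[
|S|=d^{d/p}\,\Gamma(1+1/p)^d/\Gamma(1+d/p).
\]
By Stirling's formula, every measurable $F\ge0$ satisfies
\begin{align}
\int_{S^+}F(u)\dd u\le C\sqrt d\,|S|\;\eE F(Y).\label{eq:tilt}
\end{align}

On $A$ we have $P(z)\le2\pP(z-\xi\in S^+)$. Taking $Y$ independent of $\xi$, we obtain
\[
\int_AP^2\le2\int_{S^+}\eE P(u+\xi)\dd u\le C\sqrt d\,|S|\;\eE P(Y+\xi).
\]
With probability at least $ch$, both $Y_i$ and $\xi_i$ are at most $h/4$. The $i$-th factor of $P(Y+\xi)$ is then at most $\frac12$. So $\eE P(Y+\xi)\le(1-ch/2)^d$, which decays faster than any power of $d$. This proves \eqref{eq:b}.

Given $z\in(0,\infty)^d$, let $\xi'$ have the law of $\xi$ conditioned on $\xi\le z$. Its coordinates are independent and uniform on $[0,\min(h,z_i)]$. If $z\notin A$, then $\pP(z-\xi'\notin S^+)>1/d$. Points $z$ outside $(0,\infty)^d$ contribute nothing to \eqref{eq:c}. After the substitution $z=u+\xi$, the left side of \eqref{eq:c} is therefore at most
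\[
d\int_S\pP(u+\xi-\xi'\notin S^+)\dd u,
\]
where $\xi'$ is drawn for $z=u+\xi$. The vector $u+\xi-\xi'$ is nonnegative. It can leave $S^+$ only if the sum of the $p$-th powers rises by more than $\delta$. By \eqref{eq:tilt}, the last display is at most
\begin{align}
Cd^{3/2}|S|\;\pP\Big(\sum_{i=1}^dD_i>\delta\Big),\label{eq:tail}
\end{align}
where the variables $D_i=(Y_i+\xi_i-\xi_i')^p-Y_i^p$ are independent and identically distributed.

We have $|D_i|\le ph(Y_i+h)^{p-1}$. We also claim that $\eE D_i\le Ch^2$. The event $Y_i<h$ has probability $O(h)$, and $|D_i|=O(h)$ on it. Given $Y_i=y\ge h$, the increment $\xi_i-\xi_i'$ is symmetric. By convexity the conditional mean of $D_i$ is at most $\frac12[(y+h)^p+(y-h)^p-2y^p]$. This is zero for $p=1$. For $p>1$ it equals
\[
\frac{p(p-1)}2\int_{-h}^h(h-|t|)(y+t)^{p-2}\dd t .
\]
Its integral over $y\ge h$ against the density of $Y_i$ is $O(h^2)$, because $p-2>-1$. The claim follows, and so $\sum_i\eE D_i\le Cd^{-1+\varepsilon}\le\delta/2$.

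Fix an integer $k\ge3/\varepsilon$. In the expansion of the $2k$-th central moment of $\sum_iD_i$, only terms with at most $k$ distinct indices survive. That moment is thus at most $C(dh^2)^k$. By Markov's inequality, the probability in \eqref{eq:tail} is at most $C(dh^2/\delta^2)^k\le Cd^{-3}$. This proves \eqref{eq:c}.
\end{proof}

\begin{prop}[No arrangement covers much more than a random one]\label{prop:vacancy}
Let $q_1,\dots,q_K\in\rR^d$, and let the radii $s_k$ lie in $[s/\Lambda,s\Lambda]$ for some $s>0$. If $\sum_k|s_kB|\le t$ and $X$ is uniform on $[0,1]^d$, then
\[
\pP\Big(X\notin\bigcup_k(q_k-s_kB)\Big)\ge e^{-(1+C\delta)t}-\frac{Ct}d .
\]
\end{prop}
\begin{proof}
Replace each $q_k$ by all the points of $q_k+\mathbb Z^d$, with the same radius. This enlarges the union and makes it periodic. We may then replace $X$ by $y+\xi$, where $y$ is uniform on $[0,1]^d$ and independent of $\xi$. Take $h=sd^{-1/p-1+\varepsilon/2}$, and let $A_k$ be the set given by Proposition~\ref{prop:sep} for the radius $s_k$.

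Given $y$, call a point $q\in q_k+\mathbb Z^d$ a \emph{candidate} if $q-y\in A_k$. There are finitely many candidates. Note that, for measurable $F\ge0$,
\[
\eE\sum_{q\in q_k+\mathbb Z^d}F(q-y)=\int_{\rR^d}F .
\]
By \eqref{eq:c}, the probability that a point other than a candidate covers $y+\xi$ is at most $Ct/d$.

A candidate $q$ can cover $y+\xi$ only if $\xi\le q-y$. The complementary events are increasing in $\xi$. Put $P_q=P(q-y)$. By Harris' inequality, the conditional probability that no candidate covers $y+\xi$ is at least
\[
\prod_q(1-P_q)\ge\exp\Big(-\sum_qP_q\Big)-\frac12\sum_qP_q^2,
\]
where $q$ runs over the candidates. Here we used $0\le e^{-x}-(1-x)\le x^2/2$ in each factor. By \eqref{eq:a} and \eqref{eq:b}, the means of the two sums are at most $(1+C\delta)t$ and $Ct/d$. Averaging over $y$ and applying Jensen's inequality completes the proof.
\end{proof}

\begin{theorem}[\textit{Optimality of random codebooks}]\label{thm:high}
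Fix $1\le p<\infty$, $r>0$ and $0<\varepsilon<\frac12$. There is a constant $C$ such that the following holds for all large $d$. Let $X$ be uniform on $[0,1]^d$, let $Q$ be any envelope quantizer, and let $H$ be the entropy of $Q(X)$. Then
\begin{align}
\eE\|Q(X)-X\|_p^r\ge\big(1-Cd^{-3/2+\varepsilon}\big)\frac{\Gamma(1+r/d)}{(Ve^H)^{r/d}}.\label{eq:high}
\end{align}
Consequently,
\[
G_d=\Gamma(1+r/d)\,V^{-r/d}\big(1-O(d^{-3/2+\varepsilon})\big).
\]
\end{theorem}
\begin{proof}
Let $m_k$ be the probability of the codeword $q_k$, and let $J$ be the index of $Q(X)$. Put $Z=Q(X)-X$ and
\[
T=\frac{V\|Z\|^d}{m_J},\qquad \Xi=\log(V\|Z\|^d)+H .
\]
The event $\{T\le t,\ J=k\}$ places $X$ in a set of volume $tm_k$, so $\pP(T\le t)\le t$. As $T$ is also bounded, $\log T$ is integrable. Moreover $\eE\,\Xi=\eE\log T$.

Let $\theta=\pP(|\alpha\Xi|>1)$. From $e^x\ge1+x+\frac13\mathbf 1_{\{|x|>1\}}$ we get
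\begin{align}
(Ve^H)^\alpha\cR(Q)=\eE e^{\alpha\Xi}\ge1+\alpha\,\eE\log T+\frac\theta3.\label{eq:jensen}
\end{align}

Put $s=(Ve^H)^{-1/d}$ and $\Lambda=e^{1/r}$. The condition $|\alpha\Xi|\le1$ says that $\|Z\|\in[s/\Lambda,s\Lambda]$. For $t>0$ let
\[
s_k=\min\{s\Lambda,\ (tm_k/V)^{1/d}\},
\]
and discard the indices with $s_k<s/\Lambda$. If $T\le t$ and $|\alpha\Xi|\le1$, then $X$ lies in one of the remaining sets $q_k-s_kB$. Their volumes add up to at most $t$. Proposition~\ref{prop:vacancy} gives, with $\mu=1+C\delta$,
\[
\pP(T\le t)\le1-e^{-\mu t}+Ct/d+\min(t,\theta).
\]

Take $\tau=\log d$. Then
\[
\eE\log T\ge\eE\log\min(T,\tau)=\log\tau-\int_0^\tau\pP(T\le t)\frac{\mathrm dt}t .
\]
We use the identity
\[
\log\tau-\int_0^\tau\frac{1-e^{-\mu t}}t\dd t=-\gamma-\log\mu-\int_\tau^\infty\frac{e^{-\mu t}}t\dd t,
\]
whose last integral is at most $1/d$. Splitting at $t=1/d$ shows that $\int_0^\tau\min(t,\theta)t^{-1}\dd t\le1/d+\theta\log(d\tau)$. Therefore
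\[
\eE\log T\ge-\gamma-C\delta-\theta\log(d\tau).
\]
For large $d$ we have $\alpha\log(d\tau)\le\frac13$. The right side of \eqref{eq:jensen} is then at least $1-\alpha\gamma-C\alpha\delta$. Since $\Gamma(1+\alpha)=1-\alpha\gamma+O(\alpha^2)$, this proves \eqref{eq:high}. The formula for $G_d$ follows from $H\le\log K$ and \eqref{eq:bounds}.
\end{proof}

\begin{remark}[\textit{Rate form}]
For the uniform source at high resolution, random coding reaches distortion $D$ with
\[
H_{\rm rand}=\alpha^{-1}\log\big(\Gamma(1+\alpha)/D\big)-\log V
\]
nats per block. By \eqref{eq:high}, every envelope quantizer with distortion $D$ has $H\ge H_{\rm rand}-O(d^{-1/2+\varepsilon})$. The sphere bound gives only $H_{\rm rand}-(1-\gamma)+o(1)$.
\end{remark}

\begin{remark}[\textit{The restriction on $p$}]
The theorem fails for $p=\infty$. In that case $B$ is a cube, and scalar quantization attains the sphere bound.
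\end{remark}

\section{Numerical Values and Discussion}\label{sec:disc}
Table~\ref{tab} lists the square error coefficients per dimension. In the plane the encoder \eqref{eq:encoder} gains $10\log_{10}(32/31)\approx0.138$ dB over scalar envelope quantization of a uniform source, and no codebook gains more. For $d=1$ and $d\to\infty$, the envelope constraint multiplies the unconstrained coefficient by $4$, a cost of one bit per coordinate. In the plane the hexagon has coefficient $5/(18\sqrt3)$, so the factor is $93\sqrt3/40\approx4.027$.

\begin{table}[!ht]
\centering
\caption{Square error coefficient $G_d/d$ and the bounds \eqref{eq:bounds}. Here $c_d=4\Gamma(1+d/2)^{2/d}/(\pi d)$, and the last row omits terms $o(1/d)$.}
\label{tab}
\def\arraystretch{1.4}
\begin{tabular}{c|c|c|c}
\toprule
$d$ & Sphere bound & Optimum & Random coding\\
\midrule
$1$ & $1/3$ & $1/3$ & $2$\\
$2$ & $1/\pi$ & $31/96$ & $2/\pi$\\
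large & $c_d(1-2/d)$ & $c_d(1-2\gamma/d)$ & $c_d(1-2\gamma/d)$\\
\bottomrule
\end{tabular}
\end{table}

The optimum moves from one end of \eqref{eq:bounds} to the other as the dimension grows. In the limit it needs $e^{1-\gamma}\approx1.53$ times as many codewords as the sphere bound predicts. Under a peak $\ell_1$ error criterion the corresponding factor is unbounded.

\begin{prop}[Peak error]
Suppose that an envelope quantizer with $K$ codewords has $\|Q(x)-x\|_1\le s$ on all of $[0,1]^d$. Then $Ks^d/d!\ge d/e$.
\end{prop}
\begin{proof}
Extend the codebook periodically, and put $t=Ks^d/d!$ and $s'=s(1+1/d)$. For $x$ uniform on the cube, list the codewords $q\ge x$ with $\|q-x\|_1\le s'$. Let $\Sigma$ be the sum of their smallest gaps $\min_i(q_i-x_i)$. The least coordinate of a uniform point of $s'B$ has mean $s'/(d(d+1))=s/d^2$. Hence $\eE\Sigma\le ets/d^2$.

If $t<d/e$, some $x$ has $\Sigma<s/d$. For each listed $q$, raise the coordinate of $x$ with the smallest gap by slightly more than that gap. This gives $x'\ge x$ with $\|x'-x\|_1<s/d$, and no listed codeword satisfies $q\ge x'$. But any codeword that serves $x'$ with error at most $s$ is on the list. This is a contradiction.
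\end{proof}

\section{Conclusions}
The envelope constraint permits sharp converses over all codebooks. In the plane, for powers of monotone norms, lattices with L-shaped cells give the optimal high-resolution coefficient. In high dimension, for fixed powers of $\ell_p$ norms with $p<\infty$, random codebooks are optimal at high resolution up to a vanishing number of bits per block. The exact square error coefficient for a fixed $d\ge3$ is not determined here. Neither is the optimal entropy-coded quantizer in the plane.

\appendices
\section{Proof of the high-resolution law}\label{app:zador}
Placing a scaled copy of a codebook in each of $n^d$ subcubes gives $\cR_{Kn^d}\le n^{-r}\cR_K$. Since $\cR_K$ is nonincreasing in $K$, it follows that $K^\alpha\cR_K\to G_d$.

For a general $f$, divide the cube into $n^d$ equal subcubes, and let $m_j\le f<M_j$ on the $j$-th one. Give each subcube a number of codewords proportional to $M_j^{1/(1+\alpha)}$. This yields
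\[
\limsup_{K\to\infty}K^\alpha\cR_K(f)\le G_d\Big(n^{-d}\sum_jM_j^{1/(1+\alpha)}\Big)^{1+\alpha}.
\]

For the converse, take any codebook and let $K_j$ codewords lie in the interior of the $j$-th subcube. Shrink this subcube about its center by the factor $1-\eta$. All other codewords are at distance at least some $\eta'>0$ from the shrunken cube. A fixed grid of $k_0$ points serves that cube with error at most $\eta'$, and so can replace all of them. Thus
\[
\cR(Q)\ge G_d\Big(\frac{1-\eta}n\Big)^{d+r}\sum_jm_j(K_j+k_0)^{-\alpha}.
\]
By H\"older's inequality the sum is at least
\[
(K+k_0n^d)^{-\alpha}\Big(\sum_jm_j^{1/(1+\alpha)}\Big)^{1+\alpha}.
\]
Let $K\to\infty$, then $\eta\to0$, then $n\to\infty$. Riemann integrability gives \eqref{eq:zador}.

For a uniform source, the union bound gives $\pP(KV\|Q(X)-X\|^d\le t)\le t$. Integration yields the left side of \eqref{eq:bounds}. For the right side, take the codeword $(1,\dots,1)$ and $K-1$ independent uniform points of $[0,1+\eta]^d$. Whenever $sB\subset[0,\eta]^d$, the error at any $x\in[0,1]^d$ exceeds $s$ with probability at most
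\[
\exp\big(-(K-1)Vs^d(1+\eta)^{-d}\big).
\]
Larger errors are bounded, and their probability is exponentially small in $K$. Integrating against $rs^{r-1}\dd s$ gives $G_d\le(1+\eta)^r\Gamma(1+\alpha)V^{-\alpha}$. Finally let $\eta\to0$.

\section{Minimization over L-shapes}\label{app:L}
Let the distortion be $z_1^r+z_2^r$, with $r=1$ or $2$. Rescale the two axes so that $L$ becomes the unit square with a $u\times v$ notch. Let $M_i$ be the integral of $z_i^r$ over the rescaled shape. Put $P=uv<1$ and $\sigma=u+v$, so that $2\sqrt P\le\sigma\le1+P$. The arithmetic-geometric mean inequality gives
\begin{align}
G(L)\ge\frac{2\sqrt{M_1M_2}}{(1-P)^{1+r/2}}.\label{eq:amgm}
\end{align}
When $u=v$, equality holds exactly when $\ell_1=\ell_2$. If $P=0$ or $\sigma=1+P$, the shape is a rectangle and the right side is $2/(r+1)$.

\noindent\underline{Case 1:} $r=2$. Here $3M_1=1-P(3-3u+u^2)$, and the same holds for $M_2$ with $v$ in place of $u$. Therefore
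\begin{align*}
9M_1M_2={}&(1-3P)^2+P(1-3P)(3\sigma-\sigma^2+2P)\\
&+P^3(9-3\sigma+P).
\end{align*}
For $P\ge\frac13$ its derivative in $\sigma$ is
\[
P\big[(3P-1)(2\sigma-3)-3P^2\big]\le P(3P^2-5P+1)<0,
\]
so the minimum is at a rectangle. For $0<P<\frac13$ it is strictly concave in $\sigma$, so the minimum occurs only at a rectangle or at $u=v$. For $u=v$,
\[
96M_1-31(1-u^2)^2=(1-3u)^2(1-u)(1+7u).
\]
The right side of \eqref{eq:amgm} is then at least $31/48$, with equality only at $u=\frac13$. Since $31/48<2/3$, the first claim of Proposition~\ref{prop:L} follows.

\noindent\underline{Case 2:} $r=1$. Now $2M_1=1-P(2-u)$, and
\[
4M_1M_2=(1-2P)^2+P(1-2P)\sigma+P^3
\]
is affine in $\sigma$. Again it suffices to consider rectangles and $u=v$. For $u=v$,
\begin{multline*}
108M_1^2-25(1-u^2)^3\\=(1-u)^2(1-2u)^2(2+12u+13u^2).
\end{multline*}
So the minimum is $5/\sqrt{27}<1$, attained at $u=\frac12$.

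\end{document}
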